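# Degenerate Contacts as Bouncing Balls: Sharp Limits on Lyapunov Morphisms for Zeno Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lyapunov morphism into the Zeno measurement object of Moeller and Ames compares a hybrid system with a bouncing ball. We determine how far this comparison reaches for Lagrangian hybrid systems with one frictionless constraint $h$ and restitution $\lambda\in(0,1)$. Consider a Zeno equilibrium at which some derivative of $h$ along the free motion is nonzero, the first being $h^{(k+2)}$. We prove that it is Zeno stable exactly when this derivative is negative. It admits a Lyapunov morphism exactly when $\ddot h\le0$ at all nearby Zeno equilibria. The infimum of the admissible contraction factors is then a root $q_k(\lambda)$ of an explicit polynomial, which exceeds $\lambda$ for $k>0$ and tends to $1$ as $k\to\infty$. Finally, a point mass over a quartic floor has a Zeno stable equilibrium with no bounded morphism into any monotone generalization of the measurement object. This failure persists under perturbation.

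## I. Introduction

A mechanical system with a unilateral constraint $h\ge0$ and inelastic impacts can undergo infinitely many impacts in finite time. These accumulate at Zeno equilibria, the states with $h=\dot h=0$. Such a state is Zeno stable if $\ddot h<0$ and is not if $\ddot h>0$ [9], [7]. To our knowledge, no criterion has been given for the degenerate case $\ddot h=0$. With two or more degrees of freedom, that case cannot be removed by perturbing the system.

Moeller and Ames [8] certify Zeno behavior by a morphism into a fixed target, the Zeno measurement object. This is a countdown timer whose refill shrinks by a factor $\mu<1$ at each jump. They treat Lagrangian systems with $\ddot h<0$ by mapping them to a bouncing ball, with $\mu=\lambda$. This leaves two questions. Which Zeno stable equilibria admit such a morphism, and how small can $\mu$ be?

Several ingredients of our answers have precedents. Rescaling to a homogeneous model is the method of Goebel and Teel [6]. Balls with variable acceleration are studied by Or and Teel [10], and energy estimates related to ours appear in uniqueness proofs for impact problems [1]. Chatter near a point where $\ddot h$ changes sign is analyzed by Budd and Dux [3], and by Nordmark and Kisitu as reviewed in [4]. We claim no novelty for the ratio $q_1$ below, or for the fact that such chatter can end in a long flight. Our lower bounds concern targets that control each flight separately, so they do not conflict with the Lyapunov characterization of Zeno stability in [5].

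**Contributions.** All results concern one frictionless constraint with Newtonian restitution $\lambda\in(0,1)$, at a Zeno equilibrium of finite order $k$ (Def. 3).

- We give a necessary and sufficient condition for Zeno stability, and a bound on the Zeno time with the optimal exponent (Thm. 10, Rmk. 11).
- We characterize the equilibria that admit a Lyapunov morphism. For these, we construct one for every $\mu\in(q_k(\lambda),1)$ and prove that none exists for $\mu<q_k(\lambda)$ (Thm. 18).
- We show that Zeno stable equilibria of even order that fail this characterization have no bounded morphism into any monotone target, of any dimension (Thm. 22). We give a robust polynomial example (Ex. 23).

For analytic systems, equilibria of infinite order are not Zeno stable and have no morphism, so both characterizations are complete. We do not treat infinite order in the smooth case, or the endpoint $\mu=q_k(\lambda)$.

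## II. Lagrangian Hybrid Systems

This section fixes notation and collects the elementary facts used later. All statements are local, and we work in a coordinate chart. The letter $C$ denotes constants that are uniform near the point under study.

**Definition 1** ([2], [8, Def. 38]). Let $f$ be the Euler–Lagrange vector field on $\mathcal T\Theta$ of a smooth Lagrangian with positive definite mass matrix $M(\theta)$, and let $\phi_t$ be its flow. Let $h\colon\Theta\to\mathbb R$ be smooth with $0$ a regular value, and let $\lambda\in(0,1)$. Write $h_j=\mathcal L_f^jh$ for the iterated Lie derivatives, and put $\Sigma=\{h_0=0\}$. The **Lagrangian hybrid system** has domain, guard and set of **Zeno equilibria**
$$D=\{h_0\ge0\},\qquad G=\Sigma\cap\{h_1\le0\},\qquad Z=\Sigma\cap\{h_1=0\}.$$
Its reset map is
$$R(x)=x-(1+\lambda)h_1(x)e(x),\qquad e=\Big(0,\ \frac{M^{-1}Dh^\top}{Dh\,M^{-1}Dh^\top}\Big).$$

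Since $dh_0(e)=0$ and $dh_1(e)=1$, the set $Z$ is a submanifold of codimension two. The formula for $R$ defines a diffeomorphism of $\Sigma$ that fixes $Z$ and satisfies $h_1\circ R=-\lambda h_1$. It maps $G$ onto $\Sigma^+=\Sigma\cap\{h_1\ge0\}$.

**Executions.** A **flight** is an integral curve of $f$ in $D$, possibly of length zero. An **execution** $x(\cdot)$ is a finite or infinite sequence of flights on consecutive intervals $[t_n,t_{n+1}]$, with $t_0=0$. Each flight that has a successor ends at a point of $G$, and the successor starts at its image under $R$. A last flight may be open at its right end.

Put $\Delta_n=t_{n+1}-t_n$. The **height** is $y(t)=h_0(x(t))$ and the **load** is $a(t)=-h_2(x(t))$, so $\ddot y=-a$ during flights. Let $w_n$ be the value of $\dot y$ at the start of flight $n$, and $-u_n$ its value at the end. Integrating twice over a flight from $\Sigma^+$ to $G$ gives
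$$w_n=\Delta_n\!\int_0^1\!(1-s)\,a(t_n+s\Delta_n)\,ds,\quad u_n=\Delta_n\!\int_0^1\! s\,a(t_n+s\Delta_n)\,ds,\quad w_{n+1}=\lambda u_n.\tag{1}$$

Each jump lowers $|\dot y|$ by $(1-\lambda)u_n$. If $S(t)$ is the sum of the $u_n$ over the jumps made so far, then
$$|\dot y(t)|+(1-\lambda)S(t)\le|\dot y(0)|+\int_0^t|a|.\tag{2}$$
Each jump moves the state by at most $Cu_n$. So while an execution from $x$ stays in a compact part of the chart, its total variation up to time $t$ is at most
$$C\,(|h_1(x)|+t).\tag{3}$$
In particular, executions that start near a point of $Z$ stay near it for a uniform time.

Along flights we have $\dot h_j=h_{j+1}$, and each $h_j$ changes by at most $Cu_n$ at a jump. Variation of constants therefore gives, for fixed $k$ and $|t-t'|\le1$,
$$a(t)=-\sum_{j=0}^kh_{j+2}(x(t'))\frac{(t-t')^j}{j!}+O\big(|t-t'|^{k+1}+|S(t)-S(t')|\big).\tag{4}$$

**Definition 2** (cf. [7], [9]). A point $z^*\in Z$ is **Zeno stable** if for every $\varepsilon>0$ it has a neighborhood from which every maximal execution has infinitely many jumps, has duration less than $\varepsilon$, and stays within $\varepsilon$ of $z^*$.

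**Order of Contact.** The case studied in [7], [8], [9] is order zero in the following sense.

**Definition 3.** The **order** of $z\in Z$ is the least $k\ge0$ with $h_{k+2}(z)\ne0$, and is infinite if there is none. The point $z$ is **loaded** if $h_2\le0$ on a neighborhood of $z$ in $Z$.

If $z$ has finite order $k$, then nearby points of $Z$ have order at most $k$, and
$$h_0(\phi_tz)=h_{k+2}(z)\frac{t^{k+2}}{(k+2)!}+O(t^{k+3}).\tag{5}$$
The field $g=f-h_2e$ is tangent to $Z$. Let $\psi_t$ denote its flow on $Z$.

**Lemma 4.** *If $z$ has finite order $k$, then $h_2(\psi_tz)=h_{k+2}(z)t^k/k!+O(t^{k+1})$. If $z$ is also loaded, then $k$ is even and $h_{k+2}(z)<0$.*

*Proof.* We have $\mathcal L_gh_i=h_{i+1}-h_2\mathcal L_eh_i$. By induction, $\mathcal L_g^jh_2-h_{j+2}$ lies in the ideal of smooth functions generated by $h_2,\dots,h_{j+1}$. For $j\le k$ these generators vanish at $z$, which gives the expansion. If $z$ is loaded, the expansion is nonpositive for both signs of $t$. ∎

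**Lemma 5.** *Suppose $z\in Z$ and $h_0(\phi_tz)\ge0$ for small $t\ge0$. There are $\delta>0$ and a set $\mathcal C\subset\Sigma^+\setminus Z$, open in $\Sigma$ and accumulating at $z$, such that $h_0(\phi_tx)>0$ for all $x\in\mathcal C$ and $0<t\le\delta$.*

*Proof.* Let $\mathcal C$ consist of the $x\in\Sigma$ near $z$ with $|x-z|<(1+|e(z)|)h_1(x)$. It contains $z+\varepsilon e(z)$ for small $\varepsilon>0$. The function $h_0(\phi_tx)-h_0(\phi_tz)$ has value $0$ and derivative $h_1(x)$ at $t=0$. Its second derivative is $O(|x-z|)=O(h_1(x))$. So it is positive on a uniform interval $(0,\delta]$. ∎

**Construction 6.** Suppose $z\in Z$ and $h_0(\phi_tz)<0$ for small $t<0$. Given $x\in\Sigma^+\setminus Z$ near $z$, follow $f$ backward from $R^{-1}x$. The trajectory first enters $\{h_0>0\}$. By continuity of the flow it returns to $\Sigma$, within a time that tends to $0$ as $x\to z$. Let $Qx\in\Sigma^+$ be the point of first return. A flight of positive length from $Qx$, followed by a jump, leads to $x$. This flight shrinks to $z$ as $x\to z$.

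**Lyapunov Morphisms.** The Zeno measurement object $\sigma_\mu$ of [8, Def. 29] has a timer $r\ge0$ with $\dot r=-1$ and a discrete variable $b\ge0$. At $r=0$ it jumps from $(b,0)$ to $(\mu b,b)$. We have normalized the rate of the timer, and we write $\mu\in(0,1)$ for the contraction factor to distinguish it from $\lambda$.

**Definition 7.** A **Lyapunov morphism into $\sigma_\mu$** at $z^*\in Z$ is a pair $V_c,V_d\colon U\cap D\to\mathbb R_{\ge0}$, for some neighborhood $U$ of $z^*$, satisfying two conditions.

- **Flow condition.** Along flights in $U$, both $V_c+t$ and $V_d$ are nonincreasing.
- **Jump condition.** If $x\in G$ and $x,Rx\in U$, then
$$V_c(x)=0,\qquad V_d(Rx)\le\mu V_d(x),\qquad V_c(Rx)\le V_d(x).$$

The morphism is **regular** if both functions are continuous, both are smooth off $Z$, and their zero sets in $U$ are $G$ and $Z$ respectively.

These are the flow and jump hypotheses of [8, Thm. 32] in integrated form. Regular morphisms have the regularity of the examples in [8]. Along an execution in $U$, any morphism gives
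$$\Delta_n\le\mu^{n-1}V_d(x(0)),\qquad n\ge1.\tag{6}$$

## III. Zeno Stability

We now decide stability at every finite order. After rescaling, the height behaves like a ball under a polynomial load, and such a ball cannot start bouncing from rest while the load is nonnegative.

Let $z^*$ have finite order $k$. Given an execution from $x$ near $z^*$ and a time scale $T>0$, put
$$A=\max\big\{|h_1(x)|/T,\ |h_2(x)|,\ |h_3(x)|T,\ \dots,\ |h_{k+2}(x)|T^k\big\}.$$
For those $s\in[0,1]$ at which the execution is defined, put
$$Y(s)=\frac{y(Ts)}{AT^2},\qquad\alpha(s)=\frac{a(Ts)}A,\qquad p(s)=-\sum_{j=0}^k\frac{h_{j+2}(x)T^j}{A}\frac{s^j}{j!}.$$
Then $Y$ is a **ball motion with load $\alpha$**. By this we mean that $Y\ge0$ consists of a sequence of flights with $Y''=-\alpha$, joined by jumps $Y'\mapsto-\lambda Y'$ at which $Y=0$ and $Y'\le0$. Ball motions satisfy (1) and (2). By the choice of $A$,
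$$\max\{|Y'(0)|,\ |p(0)|,\ \dots,\ |p^{(k)}(0)|\}=1.\tag{7}$$

**Lemma 8.** *For $x$ near $z^*$ and $T$ small, $|Y'|\le C$ and $|\alpha-p|\le CT$.*

*Proof.* By (3), the execution stays near $z^*$ up to time $T$. Let $m$ be the supremum of $|a|$ over that time. By (2), both $|\dot y|$ and $S$ are at most $CT(A+m)$. Since $h_{k+2}(z^*)\ne0$, we have $T^k\le CA$. Thus (4) with $t'=0$ gives
$$|a(Ts)-Ap(s)|\le CT(A+m).$$
As $|p|\le3$ on $[0,1]$, it follows that $m\le3A+CT(A+m)$. Hence $m\le7A$ for small $T$, and both claims follow. ∎

**Lemma 9.** *Let $p\ne0$ be a polynomial that is nonnegative on a right neighborhood of $s_*$, and let $\delta>0$. There is $\eta>0$ such that no ball motion defined on $[s',s_*+\delta]$ satisfies*
$$s_*\le s'\le s_*+\eta,\qquad Y(s')\le\eta,\qquad|Y'(s')|\le\eta,\qquad|\alpha-p|\le\eta.$$

*Proof.* We may shrink $\delta$. So assume that $p>0$ on $(s_*,s_*+\delta]$ and that $p'\ge-Kp$ on $[s_*,s_*+\delta]$ for some $K\ge0$. This is possible because $p$ is either positive at $s_*$ or increasing just after it. Suppose such a motion exists.

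*The motion stays small.* Put
$$E=Y+\frac{Y'^2}{2(p+\eta)}.$$
Then $E(s')\le2\eta$, and jumps do not increase $E$. During flights,
$$E'=\frac{Y'(p+\eta-\alpha)}{p+\eta}-\frac{Y'^2p'}{2(p+\eta)^2}\le\frac{2\eta|Y'|}{p+\eta}+KE\le(K+1)E+2\eta.$$
Gronwall's inequality gives $E=O(\eta)$, so $|Y'|=O(\sqrt\eta)$ throughout.

*The motion stops.* Independently of $\eta$, choose an interval $J\subset(s_*,s_*+\delta]$ of positive length and constants with $0<a_1<p<a_2$ on $J$ and $\lambda a_2<a_1$. For small $\eta$ we have $s'<\inf J$, and $a_1\le\alpha\le a_2$ on $J$. Any piece of a flight in $J$ then lasts $O(\sqrt\eta)$. For complete flights in $J$, (1) gives
$$\Delta_n\le2w_n/a_1,\qquad w_{n+1}\le(\lambda a_2/a_1)\,w_n.$$
So the total time spent in $J$ is $O(\sqrt\eta)$. For small $\eta$ this is less than the length of $J$, a contradiction. ∎

**Theorem 10** (Zeno Stability). *A point $z^*\in Z$ of finite order $k$ is Zeno stable if and only if $h_{k+2}(z^*)<0$. In that case, every execution from $x$ near $z^*$ has duration at most $C\rho(x)$, where*
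$$\rho(x)=\max_{0\le j\le k+1}|h_j(x)|^{1/(k+2-j)}.$$
*If the system is analytic, no point of infinite order is Zeno stable.*

*Proof.* *Necessity.* If $h_{k+2}(z^*)>0$, then $h_0(\phi_tz^*)\ge0$ for small $t\ge0$ by (5). The same holds at a point of infinite order of an analytic system, where $h_0(\phi_tz^*)\equiv0$. Lemma 5 gives flights of a fixed length starting arbitrarily near $z^*$, so $z^*$ is not Zeno stable.

*Sufficiency.* Let $\beta=-h_{k+2}(z^*)>0$, and take $x$ so near $z^*$ that $h_{k+2}(x)\le-\beta/2$. Let $\eta$ be given by Lemma 9 for the polynomial $s^k/k!$, with $s_*=0$ and $\delta=1$.

Fix $K\ge\max(1,\,2/\beta,\,12/(\beta\eta))$ and let $T>K\rho(x)$. Then $|h_j(x)|\le T^{k+2-j}/K$ for $j\le k+1$, so $A=|h_{k+2}(x)|T^k$. With Lemma 8 this gives
$$Y(0),\ |Y'(0)|\le\frac2{\beta K},\qquad\Big|\alpha(s)-\frac{s^k}{k!}\Big|\le\frac6{\beta K}+CT.$$
All three quantities are at most $\eta$ when $T$ is below a fixed constant. By Lemma 9, the execution is not defined at time $T$. Letting $T\downarrow K\rho(x)$ gives the bound on the duration.

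By (3), the execution stays within $C(|h_1(x)|+\rho(x))$ of $x$. An execution in a compact set with finite duration and finitely many jumps can be extended, by a jump if it ends in $G$ and by flowing otherwise. So maximal executions have infinitely many jumps. ∎

**Remark 11.** The theorem bounds the Zeno time by $C|x-z^*|^{1/(k+2)}$, and this exponent is optimal. Take $x$ with $h_0(x)=\varepsilon$ and $|x-z^*|\le C\varepsilon$. Then $h_0(\phi_tx)\ge\varepsilon-C\varepsilon t-Ct^{k+2}$, so the first flight alone lasts at least a constant times $\varepsilon^{1/(k+2)}$.

## IV. The Optimal Measurement Object

This section determines which targets $\sigma_\mu$ admit a morphism. We first compute the rate of a single execution. We then show that the worst such rate holds uniformly near a loaded equilibrium, and that it is attained.

**The Critical Ratio.**

**Definition 12.** For $k\ge0$ and $q\in(0,1]$, put
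$$\Lambda_k(q)=q^{k+1}\,\frac{(k+1)+kq+\dots+q^k}{1+2q+\dots+(k+1)q^k}.$$
The **critical ratio** $q_k=q_k(\lambda)$ is the solution in $(0,1)$ of $\Lambda_k(q)=\lambda$.

We will use the integrals
$$I_k(q)=\int_q^1(\xi-q)\xi^k\,d\xi,\qquad J_k(q)=\int_q^1(1-\xi)\xi^k\,d\xi.$$
They equal $(1-q)^2/((k+1)(k+2))$ times the numerator and the denominator of the fraction above, respectively. Thus $\Lambda_k=q^{k+1}I_k/J_k$ on $(0,1)$.

**Lemma 13.** *The map $\Lambda_k$ is an increasing bijection of $(0,1]$. Moreover,*
$$\lambda=q_0<q_1<q_2<\cdots<1,\qquad q_k\ge\lambda^{3/(k+3)}.$$

*Proof.* We have $q\Lambda_k'/\Lambda_k=k+1+m_1-m_2$. Here $m_1$ and $m_2$ are the means of $i\in\{0,\dots,k\}$ under the weights $(k+1-i)q^i$ and $(i+1)q^i$. The mean $m_2$ is nondecreasing in $q$ and equals $2k/3$ at $q=1$. Hence $q\Lambda_k'/\Lambda_k\ge1+k/3$. Since $\Lambda_k(1)=1$, we get the first claim and the bound $\Lambda_k(q)\le q^{1+k/3}$, which gives the lower bound on $q_k$.

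For fixed $q<1$, the integral $I_k$ decreases strictly in $k$, while $q^{-k}J_k$ increases. So $\Lambda_k(q)$ decreases strictly in $k$. Finally, $\Lambda_0(q)=q$. ∎

**Lemma 14.** *Let $t_n$ be nondecreasing with finite limit $t_\infty$, and suppose $d_n=t_\infty-t_n>0$ for all $n$. Suppose (1) holds for all large $n$, with a load satisfying $a(t_\infty-d)=\beta d^j(1+o(1))$ as $d\downarrow0$, where $\beta\ne0$ and $j\in\mathbb N$. Then $d_{n+1}/d_n\to q_j$.*

*Proof.* Put $r_n=d_{n+1}/d_n\in(0,1]$ and
$$W(r)=\frac{I_j(r)}{1-r}=\frac{(j+1)-(r+r^2+\dots+r^{j+1})}{(j+1)(j+2)}.$$
On $[0,1]$, this function is bounded, strictly decreasing, and at least a positive constant times $1-r$. The integrands in (1) have constant sign for large $n$, so
$$w_n=(1+o(1))\,\beta d_n^{j+1}W(r_n),\qquad u_n=(1+o(1))\,\beta d_{n+1}^{j+1}\frac{W(r_n)}{\Lambda_j(r_n)}.$$
The relation $w_{n+1}=\lambda u_n$ becomes
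$$W(r_{n+1})=(1+o(1))\frac{\lambda}{\Lambda_j(r_n)}W(r_n).$$

*Upper bound.* Fix $r\in(q_j,1)$. There is $\vartheta<1$ such that, for large $n$, $r_n\ge r$ implies $W(r_{n+1})\le\vartheta W(r_n)$, and hence $r_{n+1}\ge r_n$. If this happens once, then $W(r_n)$ decays geometrically from there on. Then $\sum(1-r_n)<\infty$, which contradicts $d_n\to0$.

*Lower bound.* Fix $r\in(0,q_j)$. There is $\vartheta>1$ such that, for large $n$, $r_n\le r$ implies $W(r_{n+1})\ge\vartheta W(r_n)$, and hence $r_{n+1}\le r_n$. If this happens once, then $W(r_n)\to\infty$, which is impossible. ∎

**Proposition 15.** *Suppose an execution has infinitely many flights of positive length, has finite duration, and converges to a point $z\in Z$ of finite order $k$. Then $\Delta_{n+1}/\Delta_n\to q_k$.*

*Proof.* Let $t_\infty$ be the duration. Let $m(d)$ be the supremum of $|a|$ on $[t_\infty-d,t_\infty)$. By (1), $\lambda u_n=w_{n+1}$ is at most the integral of $|a|$ over flight $n+1$. So the sum of the $u_n$ over the jumps in this interval is at most $d\,m(d)/\lambda$. Letting $t'\to t_\infty$ in (4) gives
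$$a(t_\infty-d)=\beta d^k+O\big(d^{k+1}+d\,m(d)\big),\qquad\beta=(-1)^{k+1}h_{k+2}(z)/k!.$$
Taking suprema gives $m(d)=O(d^k)$, so the error is $O(d^{k+1})$. By Lemma 14, $d_{n+1}/d_n\to q_k$. Since $q_k<1$ and $\Delta_n=d_n-d_{n+1}$, the claim follows. ∎

**The Return Map.** Let $z^*$ be loaded and of finite order $k$. Every nearby $z\in Z$ is also loaded and of finite order. By Lemma 4 and Thm. 10, each such $z$ is Zeno stable. By (5), it satisfies $h_0(\phi_tz)<0$ for small $t\ne0$. Hence no flight of positive length near $z^*$ meets $Z$, and every $x\in D$ near $z^*$ has a unique maximal execution.

Let $\tau(x)$ be the length of its first flight, and put $P(x)=R(\phi_{\tau(x)}x)\in\Sigma^+$. Off $Z$, flights meet $\Sigma$ only at their endpoints, and do so transversally. So $\tau$ and $P$ are smooth there by the implicit function theorem. At points of $Z$ they are continuous, by Zeno stability. The map $P$ fixes $Z$ and sends $D\setminus Z$ into $\Sigma^+\setminus Z$. On $\Sigma^+$, the function $\tau$ vanishes exactly on $Z$.

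The Zeno time and the Zeno point of $x$ are
$$T(x)=\sum_{n\ge0}\tau(P^nx),\qquad\pi(x)=\lim_{n\to\infty}P^nx\in Z.$$
The limit exists by (3), and it lies in $Z$ because $w_n\to0$.

Prop. 15 gives no control on how long an execution takes to approach its limiting ratio. A continuous morphism requires such control, which the next result provides.

**Proposition 16.** *For each $\mu\in(q_k,1)$ there is $K$ such that $T(P^nx)\le K\mu^nT(x)$ for all $n\ge0$ and all $x\in\Sigma^+$ near $z^*$.*

*Proof.* It suffices to find $N$ such that every $x\in\Sigma^+$ near $z^*$ satisfies $T(P^nx)\le\mu^nT(x)$ for some $n\in\{1,\dots,N\}$. Indeed, executions stay near $z^*$, so this inequality can be iterated. Since $T(P^nx)$ is nonincreasing in $n$, the result then follows with $K=\mu^{-N}$.

Suppose there is no such $N$. Then there are $x_i\to z^*$ in $\Sigma^+$ with
$$T(P^nx_i)>\mu^nT(x_i),\qquad1\le n\le i.$$
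The times $T_i=T(x_i)$ are positive and tend to $0$. Rescale the execution from $x_i$ with $T=T_i$. This gives a ball motion $Y_i$ on $[0,1)$ with $Y_i(0)=0$, load $\alpha_i$, and jump times $s_n^i$.

*The limiting load.* By (7) and Lemma 8, along a subsequence the $\alpha_i$ converge uniformly to a polynomial $p$ of degree at most $k$. By (1), $|Y_i'(0)|\le\sup|\alpha_i|$. Hence $p=0$ would contradict (7).

Since $z^*$ is loaded, $h_2\le C(h_0+|h_1|)$ on $D$ near $z^*$. Lemma 8 bounds $Y_i$ and $Y_i'$, so this gives $\alpha_i\ge-CT_i$. Thus $p\ne0$ and $p\ge0$ on $[0,1]$.

*The limiting jumps.* Pass to a further subsequence so that $s_n^i\to s_n$ for every $n$. Then $1-s_n\ge\mu^n$. The speeds $w_n^i$ and $u_n^i$ converge as well, and the limits satisfy (1) with times $s_n$ and load $p$. Put $s_\infty=\lim s_n\le1$.

*Case $s_\infty<1$.* Take $\eta$ from Lemma 9 with $s_*=s_\infty$ and $\delta=(1-s_\infty)/2$. By (1), the limiting speeds $w_n$ tend to $0$. At the time $s'=\max(s_n^i,s_\infty)$, (2) gives
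$$Y_i(s')\le C(s'-s_n^i),\qquad|Y_i'(s')|\le w_n^i+C(s'-s_n^i).$$
Choose $n$ large, and then $i$ large. All the conditions in Lemma 9 then hold. But $Y_i$ is defined on $[0,1)$, a contradiction.

*Case $s_\infty=1$.* Let $j\le k$ be the order of vanishing of $p$ at $1$. Lemmas 14 and 13 give
$$\frac{1-s_{n+1}}{1-s_n}\to q_j\le q_k<\mu.$$
This contradicts $1-s_n\ge\mu^n$. ∎

On $\Sigma^+$ we have $h_1\le C\tau$ by (1), so (3) gives $|P^nx-\pi(x)|\le CT(P^nx)$. By Prop. 16, the limits defining $T$ and $\pi$ are therefore uniform. Both maps are thus continuous on $\Sigma^+$ near $z^*$.

**Proposition 17.** *Some execution, all of whose flights have positive length, converges to $z^*$ in finite time.*

*Proof.* The map $Q$ of Construction 6 is defined near $z^*$. Its values avoid $Z$, because flights of positive length do, and $P\circ Q=\mathrm{id}$. Choose small closed balls $B_1\subset B_2$ about $z^*$ such that $T$, $\tau$ and $\pi$ are continuous on $B_2\cap\Sigma^+$, and $Q$ maps $(B_1\cap\Sigma^+)\setminus Z$ into $B_2$. Take $x_i\to z^*$ in $(B_1\cap\Sigma^+)\setminus Z$.

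We claim that the orbit $(Q^nx_i)_n$ leaves $B_1$. Otherwise $T(Q^nx_i)$ is increasing and bounded, so $\tau(Q^nx_i)\to0$. A limit point of the orbit then lies in $Z$, where $T=0$. This contradicts $T(Q^nx_i)\ge T(x_i)>0$.

Let $x_i'\in B_2\setminus B_1$ be the first point of the orbit outside $B_1$. Then $\pi(x_i')=\pi(x_i)\to z^*$. A limit point $x'$ of the $x_i'$ satisfies $x'\ne z^*$ and $\pi(x')=z^*$. Since $\pi$ fixes $Z$, we have $x'\in\Sigma^+\setminus Z$. The execution from $x'$ has the required properties. ∎

**Theorem 18** (Optimal Measurement Object). *Let $z^*\in Z$ have finite order $k$.*

1. *If $z^*$ is not loaded, it admits no Lyapunov morphism into any $\sigma_\mu$.*
2. *If $z^*$ is loaded and $q_k(\lambda)<\mu<1$, it admits a regular Lyapunov morphism into $\sigma_\mu$.*
3. *If $z^*$ is loaded and $\mu<q_k(\lambda)$, it admits no Lyapunov morphism into $\sigma_\mu$, even a discontinuous one.*

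*If the system is analytic, points of infinite order admit no Lyapunov morphism into any $\sigma_\mu$.*

*Proof.* *Part 1.* Every neighborhood of $z^*$ contains a point $z\in Z$ with $h_2(z)>0$. Since $z\in G$, a morphism has $V_c(z)=0$. A flight of positive length starts at $z$, and along it $V_c$ becomes negative, which is impossible. The same argument applies at a point of infinite order of an analytic system.

*Part 2.* Choose $\nu\in(q_k,\mu)$. On $\Sigma^+$ near $z^*$, define
$$F(x)=\sum_{n\ge0}\nu^{-n}\tau(P^nx).$$
The series converges uniformly, by Prop. 16 with a factor between $q_k$ and $\nu$. So $F$ is continuous and vanishes exactly on $Z$. It satisfies $F\ge\tau$ and $F\circ P\le\nu F$.

Using a partition of unity, choose a smooth $\tilde F$ on $\Sigma^+\setminus Z$ with $F\le\tilde F\le(\mu/\nu)F$. Extend it by zero to $Z$. Then $\tilde F$ is continuous, $\tilde F\ge\tau$, and $\tilde F\circ P\le\mu\tilde F$. Put
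$$V_c=\tau,\qquad V_d=\tilde F\circ P.$$
These functions have the required regularity and zero sets. Along flights, $V_c+t$ and $V_d$ are constant. For $x\in G$ we have $V_c(x)=0$ and $Px=Rx$, so
$$V_d(Rx)=\tilde F(PRx)\le\mu\tilde F(Rx)=\mu V_d(x),\qquad V_c(Rx)=\tau(Rx)\le\tilde F(Rx)=V_d(x).$$

*Part 3.* A tail of the execution in Prop. 17 lies in any given neighborhood of $z^*$. By Prop. 15, it has $\Delta_{n+1}/\Delta_n\to q_k>\mu$. This contradicts (6). ∎

**Example 19** (Flat Wall). Consider a free particle of unit mass in the plane, with $h=\theta_2-\theta_1^{k+2}$ and $k$ even. Then
$$h_2=-(k+2)(k+1)\theta_1^k\dot\theta_1^2\le0,\qquad h_{k+2}=-(k+2)!\,\dot\theta_1^{k+2}.$$
The state $\theta=(0,0)$, $\dot\theta=(1,0)$ is loaded of order $k$, so its threshold is $q_k(\lambda)$. For a quartic wall, the threshold solves
$$q^3(3+2q+q^2)=\lambda(1+2q+3q^2).$$
For instance, $q_2(1/2)\approx0.744$. Since $q_k(\lambda)\to1$, no single $\sigma_\mu$ serves all these walls, however small the restitution is.

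**Remark 20.** The transference method of [8, Thm. 37] maps a system to a bouncing ball, and then maps the ball to $\sigma_\mu$, with $\mu$ the restitution of the ball. Thm. 18 applies to any such composite that satisfies Def. 7. At a loaded equilibrium of order $k>0$, the ball must therefore be strictly more elastic than the system.

For $k=0$, Part 2 supplies a morphism for every $\mu\in(\lambda,1)$. The explicit pair in [8, Ex. 39] does not meet the flow condition on $V_d$ in general. Its discrete component is a multiple of $(\dot h^2+2\kappa h)^{1/2}$, which increases whenever $\dot h<0$ and $\ddot h<-\kappa$.

## V. Zeno Stability without Morphisms

Part 1 of Thm. 18 uses the requirement that $V_c$ vanish on $Z$. One might hope to avoid it by removing $Z$ from the domain, or by choosing a richer target. This section shows that neither change helps at equilibria of even order.

**Definition 21.** A **monotone target** is a poset $\mathcal B$ with order-preserving maps $\gamma\colon\mathcal B\to\mathcal B$ and $\ell\colon\mathcal B\to\mathbb R_{\ge0}$ such that $\ell(\gamma^nb)\to0$ for every $b\in\mathcal B$. Its timer satisfies $\dot r=-1$, and it jumps from $(b,0)$ to $(\gamma b,\ell b)$.

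A **bounded morphism** into it at $z^*$ is a pair of maps $V_c$ and $V_d$ from $(U\cap D)\setminus Z$ to $\mathbb R_{\ge0}$ and $\mathcal B$ respectively, where $U$ is a neighborhood of $z^*$. We require that $V_d$ have an upper bound $\bar b\in\mathcal B$, that the flow condition of Def. 7 hold, and that at jumps
$$V_d(Rx)\le\gamma(V_d(x)),\qquad V_c(Rx)\le\ell(V_d(x)).$$

No continuity is assumed. The target $\sigma_\mu$ has $\mathcal B=\mathbb R_{\ge0}$, $\gamma(b)=\mu b$ and $\ell(b)=b$. The definition also allows nonlinear refills, any number of discrete variables, and arbitrarily slow decay.

**Theorem 22** (Failure of the Converse). *Let $z^*$ be Zeno stable, of finite even order, and not loaded. For every neighborhood $U$ of $z^*$ there is $\delta>0$ such that, for every $n\ge1$, some execution in $U\setminus Z$ has $\Delta_n\ge\delta$. Consequently, $z^*$ admits no bounded morphism into any monotone target.*

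*Proof.* Shrink $U$ to an open set in which all points of $Z$ have finite order.

*A point of release.* By Thm. 10 and Lemma 4, $h_2(\psi_{-\varepsilon}z^*)<0$ for small $\varepsilon>0$. Since $z^*$ is not loaded, there is $z'\in Z$ so close to $z^*$ that
$$h_2(z')>0,\qquad h_2(\psi_{-\varepsilon}z')<0,\qquad\psi_tz'\in U\ \text{ for }-\varepsilon\le t\le0.$$
By Lemma 4, the zeros of $t\mapsto h_2(\psi_tz')$ on this interval have finite order. At one of them the function passes from negative to positive. The corresponding point $z\in U$ has odd order $j$ and satisfies $h_{j+2}(z)>0$.

By (5), $h_0(\phi_tz)$ has the sign of $t$ for small $t$. So both Lemma 5 and Construction 6 apply at $z$. Shrink the resulting $\delta$ and $\mathcal C$ so that the flights of length $\delta$ from $\mathcal C$ lie in $U$.

*Many preceding jumps.* The union of the trajectories of $f$ through $Z$ has measure zero, since $Z$ has codimension two. This union is invariant under the flow, so it meets the transversal $\Sigma\setminus Z$ in a null subset of $\Sigma$. Hence $Qx\notin Z$ for almost every $x$ in the domain of $Q$.

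Where $Qx\notin Z$, the backward flight is transversal at both ends, so $Q$ is a local diffeomorphism. On that set, preimages of null sets under $Q$ are null. Also $Qx\to z$ as $x\to z$.

By induction, for each $n$ the following holds for almost every $x\in\Sigma^+$ sufficiently near $z$. The points $Qx,\dots,Q^nx$ are defined, and the flights joining them lie in $U\setminus Z$. Since $\mathcal C$ is open and accumulates at $z$, it contains such an $x$. The execution from $Q^nx$ begins flight $n$ at $x$, and this flight continues in $U\setminus Z$ for time $\delta$.

*No target.* A bounded morphism on $U$ would give $\Delta_n\le\ell(\gamma^{n-1}\bar b)$ for every execution in $U\setminus Z$. The right side tends to $0$, which contradicts $\Delta_n\ge\delta$. ∎

**Example 23** (Double Well). A point mass moves under gravity above a quartic floor:
$$L=\tfrac12|\dot\theta|^2-\theta_2,\qquad h=\theta_2+\tfrac12\theta_1^2-\tfrac1{12}\theta_1^4.$$
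Differentiating along the free motion gives
$$h_2=-1+(1-\theta_1^2)\dot\theta_1^2,\qquad h_3=-2\theta_1\dot\theta_1^3,\qquad h_4=-2\dot\theta_1^4.$$
Let $z^*$ be the state $\theta=(0,0)$, $\dot\theta=(1,0)$, in which the mass crosses the central hump at the critical speed.

*Stability.* At $z^*$ we have $h_0=h_1=h_2=h_3=0$ and $h_4=-2$. By Thm. 10, $z^*$ is Zeno stable for every $\lambda\in(0,1)$. Nearby executions have Zeno time $O(|x-z^*|^{1/4})$.

*No morphism.* The states $\theta=(0,0)$, $\dot\theta=(v,0)$ lie in $Z$ and have $h_2=v^2-1$, which is positive for $v>1$. So $z^*$ has order $2$ and is not loaded. By Thm. 22, it has no bounded morphism into any monotone target.

*Robustness.* At $z^*$, the differentials of $h_0,h_1,h_2,h_3$ are $d\theta_2$, $d\dot\theta_2+d\theta_1$, $2\,d\dot\theta_1$ and $-2\,d\theta_1$. These four functions are therefore local coordinates. After any sufficiently small $C^\infty$ perturbation of $L$ and $h$, they remain local coordinates and have a common zero near $z^*$. At that zero $h_4<0$, and $h_2$ takes both signs at nearby points of $Z$. Both conclusions therefore hold on an open set of Lagrangian hybrid systems.

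## References

[1] P. Ballard. The dynamics of discrete mechanical systems with perfect unilateral constraints. *Arch. Ration. Mech. Anal.*, 154:199–274, 2000.

[2] B. Brogliato. *Nonsmooth Mechanics*. Springer, third edition, 2016.

[3] C. Budd and F. Dux. Chattering and related behaviour in impact oscillators. *Phil. Trans. R. Soc. A*, 347:365–389, 1994.

[4] H. Dankowicz and E. Fotsch. On the analysis of chatter in mechanical systems with impacts. *Procedia IUTAM*, 20, 2017.

[5] R. Goebel and A. R. Teel. Lyapunov characterization of Zeno behavior in hybrid systems. In *IEEE Conference on Decision and Control*, 2008.

[6] R. Goebel and A. R. Teel. Preasymptotic stability and homogeneous approximations of hybrid dynamical systems. *SIAM Review*, 52:87–109, 2010.

[7] A. Lamperski and A. D. Ames. Lyapunov theory for Zeno stability. *IEEE Trans. Automat. Control*, 58(1), 2013.

[8] J. Moeller and A. D. Ames. Hybrid systems as coalgebras: Lyapunov morphisms for Zeno stability. arXiv:2604.05255, 2026.

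[9] Y. Or and A. D. Ames. Stability and completion of Zeno equilibria in Lagrangian hybrid systems. *IEEE Trans. Automat. Control*, 56(6), 2011.

[10] Y. Or and A. R. Teel. Zeno stability of the set-valued bouncing ball. *IEEE Trans. Automat. Control*, 56(2), 2011.
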